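# Newton Source Seeking Among Arbitrarily Many Sources: An Assigned, Almost Global Rate in Subharmonic Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based source seeking frees the convergence rate from the unknown map, but it was developed for one source and a concave quadratic map. Sums of inverse-square signals are concave nowhere, because their Laplacian is positive away from the sources. We reverse the sign of the curvature demodulation in the Newton seeker and obtain an assigned rate, in the plane and in space, for every smooth positive field with a positive Laplacian and an inward gradient on the boundary. With a fast filter and a small, fast dither, the vehicle reaches a prescribed neighborhood of the sources from almost every initial position. The measure of the positions from which it is late decays exponentially, at a rate arbitrarily close to the gain. For sums of subharmonic distance-dependent maps with uniformly controlled decay profiles in a given ball, the tuning and all constants are independent of the number, positions and strengths of the sources. For sources of the form $|x-x_j^*|^{-p}$ in space, the result requires $p>1$. For $p\le1$, no gradient-following seeker has a path length bound that is uniform in the sources.

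## I. Introduction

This paper shows that the rate of a Newton source seeker can be assigned in fields generated by any number of unknown sources. The guarantee is nonlocal and holds for the actual closed loop. The field must be strictly subharmonic away from the sources, and the estimates hold in measure over the initial position.

*Background:* The unicycle seeker of Zhang et al. [16] climbs the gradient of the measured field, so its speed of convergence depends on that field. Newton-based extremum seeking removes such dependence by estimating and inverting the Hessian [3], [8]. Todorovski and Krstić [13] brought this idea to the unicycle, using a scalar Riccati filter. They proved semiglobal practical stability for the map $F^*-\frac12H|x-x^*|^2$ and showed that the linearized average system does not depend on $H$.

Later work gives unbiased convergence for quadratic fields [15], Newton updates of bounded rate [6], exponential convergence to flat extrema [4], and torque-based seeking in radial fields [14]. These results concern a single extremum. Suttner and Krstić [11] use the divergence theorem to smooth out local extrema. Taylor and LaValle [12] handle obstacles when the level sets are nested around one source.

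The physical motivation in [13] is electromagnetic and acoustic signals. Their strength follows an inverse power of the distance, and incoherent sources add. The sum has saddles and an intricate pattern of basins. Even with one source, the classical Newton step points away from it. To our knowledge, no seeker was known to have a rate and an overshoot that are uniform over such sums.

*Contribution:* We keep the architecture of [13] and let its Riccati filter invert the Laplacian $\Delta F>0$.

1. In any positive, strictly subharmonic field whose gradient points inward on the boundary, the vehicle reaches the target from almost every position and avoids the obstacles. The set of late initial positions shrinks at an assigned exponential rate, up to an arbitrarily small loss (Theorem 1).
2. For sums of distance-dependent maps that satisfy Assumption 2, one tuning and one arrival-time estimate serve all fields (Theorem 2). For inverse-square sources in a disc of radius $R$, the limiting average motion converges to a source with mean error at most $10Re^{-\lambda t}$, however many sources there are. The user chooses $\lambda$ (Proposition 2).
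3. For power laws in space, the range of exponents is sharp among gradient-following seekers (Proposition 1).

The analysis uses a density in place of a Lyapunov function, as proposed by Rantzer [10]. Liouville's formula has also been used to control travel times and distances in gravitational allocation [5], [9], where the Laplacian is constant away from the sources. Here the Newton normalization gives the same exact volume growth for every subharmonic field. For a common power law, the limiting flow is a continuous mean shift [1] with a singular kernel.

*Organization:* Section II gives the volume identity and Section III states the problem. Section IV describes the limits of gradient following. Section V contains the design and the main theorems, and Section VI gives examples.

*Notation:* The Euclidean norm and Lebesgue measure are both written $|\cdot|$. The closed $\delta$-neighborhood of a set $\mathcal K$ is $\mathcal K_\delta$. The outward normal derivative is $\partial_\nu$, and $s_+=\max\{s,0\}$. The mean over $\tau\in[0,2\pi]$ is $\langle\cdot\rangle$.

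## II. Preliminaries: Volume Growth Under a Normalized Gradient Flow

Let $F$ be $C^3$ with $\Delta F>0$ on an open set $U\subset\mathbb R^n$. For $k>0$, consider
$$\dot{\bar x}=V(\bar x),\qquad V=k\,\frac{\nabla F}{\Delta F},\qquad \bar x(0)=x_0.\tag{1}$$

**Lemma 1.** *On $U$,*
$$\operatorname{div}V+V\cdot\nabla\log\Delta F=k.\tag{2}$$
*If the solutions of (1) stay in $U$ for all $t\ge0$, then for every Borel function $h\ge0$,*
$$\int_U h(\bar x(t))\,\Delta F(x_0)\,dx_0\le e^{-kt}\int_U h\,\Delta F\,dx.\tag{3}$$

*Proof.* Divide $\operatorname{div}(V\Delta F)=k\Delta F$ by $\Delta F$ to get (2). Liouville's formula then gives
$$\Delta F(\bar x(t))\det\frac{\partial\bar x(t)}{\partial x_0}=e^{kt}\Delta F(x_0).$$
The map $x_0\mapsto\bar x(t)$ is injective, so (3) follows by a change of variables. ∎

## III. Source Seeking Problem with Many Sources

The vehicle moves in $\mathbb R^n$, $n\in\{2,3\}$, along its unit heading vector $e$:
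$$\dot x=u_1e,\qquad y=F(x),\qquad x(0)=x_0.\tag{4}$$
For $n=2$ it is the unicycle, with $e=(\cos\theta,\sin\theta)$ and $\dot\theta=u_2$. For $n=3$ we have $\dot e=u_2\times e$. The controller measures only $y$.

Let $\mathcal D$ be a bounded open operating region with smooth boundary, possibly with holes around obstacles. Let $\mathcal S\subset\mathcal D$ be an open target set containing the sources, and put $\mathcal K=\overline{\mathcal D}\setminus\mathcal S$.

**Assumption 1 (Subharmonic field).** There are $\delta,\Phi>0$ and $L\ge1$ such that $F$ is $C^4$ near $\mathcal K_\delta$, its derivatives up to order four are bounded by $L\Phi$ on $\mathcal K_\delta$, and
$$F,\ \Delta F\in[\Phi/L,\,L\Phi]\ \text{ on }\mathcal K_\delta,\qquad \partial_\nu F\le-\Phi/L\ \text{ on }\partial\mathcal D.$$

By compactness, such constants exist whenever $F$ is $C^4$ near $\mathcal K$, $F>0$ and $\Delta F>0$ on $\mathcal K$, and $\partial_\nu F<0$ on $\partial\mathcal D$. The scale $\Phi$ is unknown to the controller.

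Our main class of fields consists of sums of distance-dependent maps. Let $\mathcal B$ be the open ball of radius $R$ about the origin.

**Assumption 2 (Sum of distance-dependent maps).** For distinct points $x_1^*,\dots,x_N^*\in\mathcal B$,
$$F(x)=\sum_{j=1}^Nf_j(r_j),\qquad r_j=|x-x_j^*|.$$
There are constants $0<\alpha_-\le\alpha_+$, with $\alpha_+>1$, and $\kappa\ge1$ such that each $f_j$ is $C^4$ on $(0,2R]$ and satisfies there
$$f_j'<0,\qquad \alpha_j(s):=-\frac{sf_j''(s)}{f_j'(s)}-(n-1)\in[\alpha_-,\alpha_+],\tag{5}$$
$$\kappa^{-1}s|f_j'|\le f_j\le\kappa s|f_j'|,\qquad |f_j^{(i)}|\le\kappa s^{1-i}|f_j'|\quad(i=3,4).\tag{6}$$

The number $N$, the positions $x_j^*$ and the profiles $f_j$ are unknown. Multiplying a profile by a positive constant preserves (5) and (6), so the strengths are arbitrary. The power law $f_j=c_js^{-p}$ has $\alpha_j=p+2-n$ and is admissible for every $p>n-2$. The condition $\alpha_+>1$ excludes no field, since $\alpha_+$ is only an upper bound.

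Define $\Phi_j(s)=s^{n-1}|f_j'(s)|$ and $\Phi=\sum_j\Phi_j(2R)$. Condition (5) says that $s\Phi_j'=-\alpha_j\Phi_j$. Therefore
$$\Delta F=\sum_j\alpha_j(r_j)\frac{|f_j'(r_j)|}{r_j},\qquad \Big(\frac{2R}{s}\Big)^{\alpha_-}\le\frac{\Phi_j(s)}{\Phi_j(2R)}\le\Big(\frac{2R}{s}\Big)^{\alpha_+}.\tag{7}$$

We write $\varrho(x)=\min_jr_j$. The symbols $\mathbf P$ and $\mathbf E$ refer to $x_0$ uniformly distributed in $\mathcal B$; the dynamics are deterministic. The objective is to reach a prescribed neighborhood of some source in a time set by the user.

## IV. Gradient-based Source Seeking

Consider one source, $F=c|x-x^*|^{-p}$. The gradient flow $\dot x=\nabla F$ arrives at time $|x_0-x^*|^{p+2}/(cp(p+2))$. This time depends on the unknown strength, and the speed is unbounded. The classical Newton direction does not help, because
$$-(\nabla^2F)^{-1}\nabla F=\frac{x-x^*}{p+1}$$
points away from the source.

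One can instead multiply $\nabla F$ by a positive, possibly dynamic, gain. We call a seeker *gradient-following* if its average motion has this form. A gain does not change the gradient lines, and with many sources these lines can be trapped or very long.

**Proposition 1.** *Let $n=3$, $0<p\le1$ and $\ell>0$. There is a finite sum $F=\sum_jc_j|x-x_j^*|^{-p}$, with $c_j>0$ and $|x_j^*|=3R/4$, that has the following property. For a fraction of at least $9/1024$ of the points $x_0\in\mathcal B$, no arc of the ascending gradient line from $x_0$ of length at most $\ell$ comes within $R/8$ of a source.*

The proof is in the Appendix. The next section shows that this obstruction disappears as soon as $p>1$.

## V. Newton-based Source Seeking

### A. Design

Put $\tau=\omega t/2$ and $\beta=1/(2n-1)$. The angular velocity is constant, of magnitude $\omega/2$. In suitable axes the heading is $e(\tau)=e_0+e_1(\tau)$, where
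$$\begin{aligned}
n=2:&\quad e_0=0,&& e_1=(\cos\tau,\sin\tau),\\
n=3:&\quad e_0=\sqrt{2/5}\,(0,0,1),&& e_1=\sqrt{3/5}\,(\cos\tau,\sin\tau,0).
\end{aligned}$$
The orientation of these axes plays no role. The forward velocity and the Riccati filter are
$$\begin{aligned}
u_1&=\frac{k}{\beta a}\,d\,y\sin(\omega t)+a\omega\cos(\omega t),\\
\dot d&=\omega_d\,d\Big(1+\frac{4}{\beta a^2}\,d\,y\cos(2\omega t)\Big),\qquad d(0)=\frac{1}{L^2y(0)},
\end{aligned}\tag{8}$$
with $k,a,\omega_d,\omega>0$.

The essential change from [13] is the plus sign in the filter. We also tie the turning rate to the dither frequency, adjust the demodulation constants, and omit the washout filter. Because of the initialization, multiplying $F$ by a positive constant leaves the trajectory unchanged.

The dither traces the closed curve $a\gamma(\tau)$, where
$$\gamma=P\sin2\tau+Q\cos2\tau,\qquad P=e_0+\tfrac43e_1,\qquad Q=\tfrac23e_1'.$$
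Indeed, $e_1''=-e_1$ gives $\gamma'=2e\cos2\tau$. The vectors $e,P,Q$ contain only the frequencies $0$ and $1$, and
$$\langle eP^\top\rangle=\langle PP^\top-QQ^\top\rangle=e_0e_0^\top+\tfrac43\langle e_1e_1^\top\rangle=2\beta I.$$
Orthogonality of the trigonometric functions then yields
$$\begin{aligned}
\langle e\sin2\tau\rangle&=0,&\langle e\gamma^\top\sin2\tau\rangle&=\beta I,\\
\langle\gamma\cos4\tau\rangle&=0,&\langle\gamma\gamma^\top\cos4\tau\rangle&=-\tfrac\beta2I.
\end{aligned}\tag{9}$$

In the variables $\xi=x-a\gamma(\tau)$ and $m=1/d$, the closed loop is
$$\dot\xi=\frac{k\,\hat G(\xi,\tau)}{m},\qquad \dot m=\omega_d\big(\hat H(\xi,\tau)-m\big),\tag{10}$$
where
$$\hat G=\frac{F(\xi+a\gamma)}{\beta a}\,e\sin2\tau,\qquad \hat H=-\frac{4F(\xi+a\gamma)}{\beta a^2}\cos4\tau.$$
Apply Taylor's formula to $F$ and to $\nabla F$, and use (9). This gives
$$\langle\hat G\rangle=\nabla F+O(a),\qquad \langle\hat H\rangle=\Delta F+O(a)\qquad\text{in }C^1,\tag{11}$$
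with constants controlled by the $C^4$ norm of $F$. The limiting average motion, for a small dither and a fast filter, is therefore (1).

The following estimates contain no reference to the number or the strengths of the sources. Set
$$C_0=\frac{n2^n}{\alpha_-},\qquad C_1=\frac{\alpha_+}{\alpha_-}+\frac{C_0}{\alpha_+-1},\qquad \mu_0=\frac{\alpha_-\Phi}{(2R)^n}.$$

**Lemma 2.** *Let Assumption 2 hold and let $k=\alpha_+\lambda$, with $\lambda>0$. On $\mathcal U=\{x:0<r_j\le2R\text{ for all }j\}$ we have $\Delta F\ge\mu_0$ and $|V|\le2Rk/\alpha_-$. For $0<s\le2R$,*
$$\frac1{\mu_0|\mathcal B|}\int_{\mathcal U}\mathbf 1_{\{\varrho\ge s\}}\,\Delta F\,dx\le C_0\Big(\frac{2R}s\Big)^{\alpha_+},\tag{12}$$
$$\frac1{\mu_0|\mathcal B|}\int_{\mathcal U}\Big(|V|-\frac{ks}{\alpha_-}\Big)_+\Delta F\,dx\le\frac{C_0\lambda s}{\alpha_+-1}\Big(\frac{2R}s\Big)^{\alpha_+}.\tag{13}$$

**Proposition 2.** *Let Assumption 2 hold and let $k=\alpha_+\lambda$. For almost every $x_0\in\mathcal B$, the solution of (1) converges to a source $\bar x(\infty)$. For all $t\ge0$ and $s>0$,*
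$$\mathbf P\{\varrho(\bar x(t))\ge s\}\le C_0\Big(\frac{2Re^{-\lambda t}}s\Big)^{\alpha_+},\tag{14}$$
$$\mathbf E\,|\bar x(t)-\bar x(\infty)|\le\mathbf E\int_t^\infty|\dot{\bar x}|\,dt'\le2RC_1e^{-\lambda t}.\tag{15}$$

Both proofs are in the Appendix. The rate $\lambda$ cannot be improved: for one source with $\alpha_1\equiv\alpha_+$, system (1) is exactly $\dot{\bar x}=-\lambda(\bar x-x_1^*)$.

### B. Analysis

Closeness of trajectories is not enough to transfer almost global convergence to (4), (8), because a uniformly small perturbation can create a small trap near a saddle. We therefore show that the volume growth itself survives.

**Theorem 1 (Assigned rate in subharmonic fields).** *Consider (4), (8) under Assumption 1, and let $0<\varepsilon<\min\{k,\delta/4\}$. Choose $\omega_d$ large enough, then $a$ small enough, then $\omega$ large enough. The thresholds depend only on $\mathcal D,\delta,L,k,\varepsilon$ and on the parameters already chosen.*

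*Then, for every $x_0\in\mathcal K$, the solution exists with $d>0$ and $x\in\mathcal K_\varepsilon$ until the time $T=\inf\{t:x(t)\in\mathcal S\}$. There is a guiding path $\eta$ in $\mathcal K_\varepsilon$ such that, for $t<T$,*
$$|x-\eta|\le\varepsilon,\qquad|\dot\eta|\le|V(\eta)|+\varepsilon.\tag{16}$$
*For every $t\ge0$ and every Borel function $h\ge0$,*
$$\int_{\{x_0\in\mathcal K:\,T>t\}}h(\eta(t))\,\Delta F(x_0)\,dx_0\le(1+\varepsilon)e^{-(k-\varepsilon)t}\int_{\mathcal K_\varepsilon}h\,\Delta F\,dx.\tag{17}$$
*In particular, $T<\infty$ for almost every $x_0\in\mathcal K$.*

*Proof.* We proceed in five steps. The letter $C$ denotes constants that depend only on $\mathcal D,\delta,L,k$.

**Step 1.** *Scaling and averaging.*

Replacing $(F,d)$ by $(F/\Phi,\Phi d)$ leaves (8) unchanged, so we take $\Phi=1$. Write $\mu=\Delta F$, and let $a\max|\gamma|\le\delta/4$.

Let $\tilde G$ and $\tilde H$ be the periodic primitives in $\tau$ of $\hat G-\langle\hat G\rangle$ and $\hat H-\langle\hat H\rangle$ that vanish at $\tau=0$. We use the standard averaging transformation [7, Ch. 10]
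$$\eta=\xi-\frac{2k}{\omega m}\tilde G(\xi,\tau),\qquad \tilde m=m-\frac{2\omega_d}{\omega}\tilde H(\xi,\tau).$$
For fixed $a$ and $\omega_d$, it is $O(1/\omega)$-close to the identity in $C^2$ on $\mathcal K_{3\delta/4}\times[1/(4L),4L^5]$. For large $\omega$ it has an inverse with the same property on $\mathcal K_{\delta/2}\times[1/(2L),2L^5]$. Differentiation along (10) gives
$$\dot\eta=\frac{k\langle\hat G\rangle(\eta)}{\tilde m}+O(1/\omega),\qquad \dot{\tilde m}=\omega_d\big(\langle\hat H\rangle(\eta)-\tilde m\big)+O(1/\omega).$$
The remainders are estimated in the $C^1$ norm with respect to the state, uniformly in $t$.

Put $z=\tilde m/\mu(\eta)-1$ and $g=V\cdot\nabla\log\mu$. By (11), for $\eta\in\mathcal K_{\delta/2}$ and $z\in J:=[-\frac12,L^4]$,
$$\dot\eta=\frac{V(\eta)}{1+z}+E_1,\qquad \dot z=-\omega_dz-g(\eta)+E_2.\tag{18}$$
Here $V$ and $g$ have $C^1$ norms at most $C$. For $\omega_d\ge1$, the $C^1$ norms of $E_1,E_2$ in $(\eta,z)$ are at most $C\omega_da+O(1/\omega)$. Given $\omega_d$, we choose $a$ and then $\omega$ so that
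$$\|E_1\|_{C^1},\ \|E_2\|_{C^1},\ |x-\eta|\le1/\omega_d.\tag{19}$$
All remaining conditions only require $\omega_d$ to be large.

**Step 2.** *Extension and the filter error.*

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $\mathcal K_{\delta/4}$, supported in the interior of $\mathcal K_{\delta/2}$, and such that $|\nabla\chi|\le C$. Multiply every term on the right of (18), except $-\omega_dz$, by $\chi(\eta)$. This defines an extended system on the convex set $\mathbb R^n\times J$. We start it from
$$\eta(0)=\eta_0,\qquad z(0)=\zeta(\eta_0):=\chi(\eta_0)\Big(\frac{L^2F(\eta_0+a\gamma(0))}{\mu(\eta_0)}-1\Big).$$
For $x_0\in\mathcal K$ and $\eta_0=x_0-a\gamma(0)$, its solution represents the actual closed loop as long as $\eta\in\mathcal K_{\delta/4}$.

Assumption 1 gives $0\le\zeta\le L^4$ and $|\nabla\zeta|\le C$. Since $|\dot z+\omega_dz|\le C$, the interval $J$ is invariant for large $\omega_d$. The extended solutions therefore exist for all $t\ge0$, and
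$$-\frac C{\omega_d}\le z(t)\le Ce^{-\omega_dt}+\frac C{\omega_d}.\tag{20}$$

**Step 3.** *Injectivity of the position map.*

We use an invariant cone, as in the theory of slow manifolds [2]. Take two different values of $\eta_0$. Let $v$ and $w$ be the differences of the $\eta$- and $z$-components of the two solutions. Almost everywhere in time,
$$\frac{d}{dt}|v|\ge-C(|v|+|w|),\qquad \frac d{dt}|w|\le-\omega_d|w|+C(|v|+|w|).$$
While $v\ne0$, the ratio $\psi=|w|/|v|$ therefore satisfies
$$\dot\psi\le-\omega_d\psi+C(1+\psi)^2.$$

Let $\psi_0\ge1$ be a uniform Lipschitz constant for $\zeta$, so that $\psi(0)\le\psi_0$. If $\omega_d\psi_0>C(1+\psi_0)^2$, then $\psi$ never exceeds $\psi_0$. With new constants, it follows that for all $t\ge0$,
$$|v(t)|\ge e^{-Ct}|v(0)|,\qquad \psi(t)\le Ce^{-\omega_dt}+C/\omega_d.$$
Thus the $C^1$ map $\eta_0\mapsto\eta(t)$ is injective. Letting the two initial points merge, we see that $M=\partial\eta(t)/\partial\eta_0$ is invertible and that
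$$\frac{\partial z(t)}{\partial\eta_0}=ZM,\qquad |Z(t)|\le Ce^{-\omega_dt}+\frac C{\omega_d}.\tag{21}$$

**Step 4.** *Confinement.*

Let $b$ be the signed distance to $\partial\mathcal D$, positive outside $\mathcal D$. Note that $\partial\mathcal D\subset\mathcal K$. By Assumption 1 there is $\delta_1\in(0,\delta/4)$, depending only on $\mathcal D,\delta,L$, such that $b$ is smooth and $\nabla b\cdot\nabla F\le-1/(2L)$ on $\{|b|\le\delta_1\}$. In this layer, for large $\omega_d$,
$$\frac d{dt}b(\eta)\le-\frac{k}{2L^2(1+L^4)}+\frac1{\omega_d}<0.$$
For $x_0\in\mathcal K$ we have $b(\eta_0)\le1/\omega_d<\delta_1$. Hence $b(\eta(t))\le1/\omega_d$ for all $t$.

Suppose that $t<T$ and that $\eta$ has stayed in $\mathcal K_{\delta/4}$ so far. Then $x\notin\mathcal S$ and, by (19), $b(x)\le2/\omega_d$. So $x$ lies either in $\mathcal K$ or within $2/\omega_d$ of $\partial\mathcal D$. Consequently $x,\eta\in\mathcal K_{3/\omega_d}$.

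Take $3/\omega_d<\varepsilon$. By continuity, $\eta$ cannot leave $\mathcal K_{\delta/4}$ before $T$. The actual solution thus exists until $T$, with $d>0$ and $x,\eta\in\mathcal K_\varepsilon$. The bounds (16) follow from (18), (19) and the lower bound in (20).

**Step 5.** *Volume growth in the original coordinates.*

For $t<T$, the variational equation of (18), together with (21), reads
$$\dot M=\Big[\frac{DV}{1+z}+\partial_\eta E_1+\Big(\partial_zE_1-\frac V{(1+z)^2}\Big)Z\Big]M.$$
Taking the trace and using (2), we obtain
$$\frac d{dt}\log\big(\mu(\eta)\det M\big)\ge k-C\Big(|z|+|Z|+\frac1{\omega_d}\Big).$$
By (20) and (21), the last term has an integral over $[0,t]$ of size at most $C(1+t)/\omega_d$. Also $|\log\mu(\eta_0)-\log\mu(x_0)|\le C/\omega_d$. For large $\omega_d$, therefore,
$$\mu(x_0)\le(1+\varepsilon)e^{-(k-\varepsilon)t}\mu(\eta(t))\det M(t)\qquad(t<T).$$

Multiply by $h(\eta(t))$ and integrate over $\{T>t\}$. The map $x_0\mapsto\eta(t)$ is injective by Step 3, has Jacobian matrix $M$, and sends this set into $\mathcal K_\varepsilon$ by Step 4. A change of variables gives (17). Taking $h=1$ and $t\to\infty$ proves the last claim. ∎

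We now state the main result. Let $T_r=\inf\{t\ge0:\varrho(x(t))<r\}$.

**Theorem 2 (Arbitrarily many sources).** *Fix $n\in\{2,3\}$, the constants $R,\alpha_\pm,\kappa$, a rate $\lambda>0$, an accuracy $r\in(0,R/2)$ and a tolerance $\varepsilon\in(0,\lambda)$. Let $k=\alpha_+\lambda$. There are parameters $L,\omega_d,a,\omega$ in (8), depending only on these numbers, such that the following holds for every field satisfying Assumption 2 with $|x_j^*|\le R-2r$.*

*(a) For all $t\ge0$ and $s\ge r$,*
$$\mathbf P\{T_r>t,\ \varrho(x(t))\ge s\}\le(1+\varepsilon)C_0\Big(\frac{2Re^{-(\lambda-\varepsilon)t}}s\Big)^{\alpha_+}.\tag{22}$$
*For $s=r$, the left side is $\mathbf P\{T_r>t\}$.*

*(b) Until $T_r$, the vehicle stays within $\varepsilon$ of a path whose speed is at most $2R\lambda\alpha_+/\alpha_-+\varepsilon$ and whose mean length is at most $(1+\varepsilon)2RC_1$.*

*Proof.* Take $\mathcal D=\mathcal B$, $\mathcal S=\{\varrho<r\}$ and $\delta=r/2$. On $\mathcal K_\delta$ we have $r/2\le r_j<2R$ for every $j$.

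By (5)–(7), the $j$th term of $F$ and its derivatives up to order four are bounded there by a constant times $\Phi_j(2R)$. That term and its Laplacian are also bounded below by a positive constant times $\Phi_j(2R)$. On $\partial\mathcal B$, its normal derivative is at most
$$-2r|f_j'(r_j)|/r_j\le-2r(2R)^{-n}\Phi_j(2R).$$
Summing over $j$ verifies Assumption 1 with an $L$ that depends only on $n,R,r,\alpha_\pm,\kappa$.

Apply Theorem 1 with a small tolerance $\varepsilon'\le\varepsilon$. Its thresholds are the same for all the fields considered. Put $\lambda'=\lambda-\varepsilon'/\alpha_+$. Since $\mathcal K_{\varepsilon'}\subset\mathcal U$ and $\Delta F\ge\mu_0$, inequality (17) gives
$$\mathbf E\big[h(\eta(t))\mathbf 1_{\{T_r>t\}}\big]\le\frac{(1+\varepsilon')e^{-\alpha_+\lambda't}}{\mu_0|\mathcal B|}\int_{\mathcal U}h\,\Delta F\,dx.\tag{23}$$

For (a) we may assume $s\le2R$, since otherwise the event is empty. Use $h=\mathbf 1_{\{\varrho\ge s-\varepsilon'\}}$ in (23), together with (12) and (16). This gives (22) once $(1+\varepsilon')(1-\varepsilon'/r)^{-\alpha_+}\le1+\varepsilon$.

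In (b), the speed bound follows from (16) and Lemma 2. For the length, use $h=(|V|-ks/\alpha_-)_+$ in (23), with $s=2Re^{-\lambda't}$. By (13) and (16),
$$\mathbf E\big[|\dot\eta(t)|\mathbf 1_{\{T_r>t\}}\big]\le(1+\varepsilon')2RC_1\lambda e^{-\lambda't}+\varepsilon'\,\mathbf P\{T_r>t\}.$$
Integration in $t$ bounds the mean length by $(1+\varepsilon')2RC_1\lambda/\lambda'+\varepsilon'\mathbf ET_r$. Part (a) bounds $\mathbf ET_r$ uniformly, so a small enough $\varepsilon'$ completes the proof. ∎

Theorem 2 concerns the first arrival. The vehicle may pass a very weak source without detecting it. If the relative strengths are bounded below, it can recognize its arrival and remain there.

**Corollary 1 (Halting at a source).** *In the setting of Theorem 2, suppose also that $\Phi_j(2R)\ge q\Phi$ for all $j$ and some $q>0$. Let $\Gamma=(2R/r)^{\alpha_++n-2}$, and let the vehicle halt when $y\ge2\kappa^2\Gamma y(0)$. There is a tuning, depending additionally on $q$, such that from almost every $x_0\in\mathcal B$ with $\varrho(x_0)\ge r$ the vehicle halts in finite time within $r$ of a source. For all $t\ge0$ and $s\ge r$, the right side of (22) bounds $\mathbf P\{\varrho(x_0)\ge r,\ \varrho(x(t))\ge s\}$.*

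*Proof.* Let $F_0=\Phi(2R)^{2-n}$. By (6) and (7), on $\mathcal U$ we have
$$F\ge F_0/\kappa,\qquad F\ge qF_0(2R/\varrho)^{\alpha_-}/\kappa,$$
and $F\le\kappa\Gamma F_0$ wherever $\varrho\ge r$. If $\varrho(x_0)\ge r$, the threshold thus lies between $2\kappa\Gamma F_0$ and $2\kappa^3\Gamma^2F_0$. Hence the vehicle can halt only where $\varrho<r$.

Choose $r'\in(0,r)$ with $q(2R/r')^{\alpha_-}>2\kappa^4\Gamma^2$. The vehicle then halts no later than $T_{r'}$. Apply Theorem 2 with $r'$ in place of $r$. ∎

**Remark 1.** The estimates cannot hold pointwise. For example, the midpoint of two identical sources is an equilibrium of (1). They do apply near any chosen starting point. If $x_0$ is uniform in a ball of radius $\rho$ inside $\mathcal B$, the right side of (22) is multiplied by $(R/\rho)^n$. This costs only an additional time $n\log(R/\rho)/(\alpha_+(\lambda-\varepsilon))$.

## VI. Examples

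*Inverse-square sources in the plane.* Let $F=\sum_jc_j|x-x_j^*|^{-2}$, with any $N$ and any $c_j>0$. Then $\alpha_\pm=2$, $\kappa=60$, $C_0=4$ and $C_1=5$. The limiting flow is
$$\dot{\bar x}=\lambda\left(\frac{\sum_jc_jr_j^{-4}x_j^*}{\sum_jc_jr_j^{-4}}-\bar x\right).$$
Its mean path length is at most five diameters of $\mathcal B$. For the actual vehicle with $\varepsilon\le0.008$, estimate (22) shows that at least 99% of the initial positions satisfy
$$T_r\le\frac{\log(2R/r)+3}{\lambda-\varepsilon}.$$
The flow with a single source at distance $2R$ takes time $\log(2R/r)/\lambda$. At this quantile, an arbitrary configuration of sources therefore costs only about three more time constants.

*Power laws in space.* For $p>1$, Assumption 2 holds with $\alpha_-=p-1$ and any $\alpha_+\ge p-1$ that exceeds $1$. Combining Propositions 1 and 2, the mean length of a gradient line up to a source is bounded uniformly over all configurations if and only if $p>1$. A line that never reaches a source counts as infinitely long.

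*Diffusion among obstacles.* In a bounded, connected room with smooth walls, let $\Delta F=c(x)F-f$ with $c>0$, and let $\partial_\nu F=-b_0(x)F$ on the walls with $b_0>0$. The data are smooth, and the emission $f\ge0$ is nonzero and compactly supported inside the room. The maximum principle and Hopf's lemma give $F>0$ up to the walls.

Take $\mathcal D$ to be the room with a thin layer along the walls removed, and take $\mathcal S$ to be a neighborhood of the support of $f$. Assumption 1 then holds for small $\delta$. By Theorem 1, the vehicle reaches $\mathcal S$ from almost every point of $\mathcal K$ without touching a wall. The tuning depends on the room, but the rate $k-\varepsilon$ does not.

## VII. Conclusion

A scalar Riccati filter gives a map-independent rate well beyond the quadratic setting for which it was introduced. When it inverts the Laplacian of a strictly subharmonic field, it fixes the growth rate of a weighted volume, and this property survives at a finite dither frequency. For sums of admissible distance-dependent maps, it yields arrival times and path lengths whose bounds do not depend on the number or the strengths of the sources.

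The guarantees hold in measure over the initial position and do not select which source is found. The speed and length bounds concern the guiding path; the dither around it is fast, as in [13]. Measurement noise and coherent interference are not treated.

## Appendix

*Proof of Proposition 1.* By scaling, take $R=4$. The sources will lie on the sphere $|x|=3$.

Suppose first that $p<1$. The potential of the uniform measure on this sphere is radial and has a negative Laplacian inside. By the divergence theorem, its gradient points strictly inward on $|x|=2$. The same holds for a sufficiently fine Riemann sum. Gradient lines from the ball $|x|\le2$, which fills one eighth of $\mathcal B$, then never leave that ball.

Now let $p=1$ and $\epsilon=1/\ell$. Use cylindrical coordinates $(\rho,\varphi,x_3)$. The strip $0<\log\rho-\epsilon\varphi<2\pi\epsilon$ maps injectively onto a simply connected planar domain, on which $H=\varphi+\epsilon\log\rho$ is harmonic. Along the unit-speed gradient lines of $H$, the quantities $\log\rho-\epsilon\varphi$ and $x_3$ are constant, and $\rho$ increases at a rate below $\epsilon$.

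Consider the initial set
$$X=\Big\{\tfrac12\le\rho\le1,\ |x_3|\le1,\ \tfrac{\pi\epsilon}2\le\log\rho-\epsilon\varphi\le\tfrac{3\pi\epsilon}2\Big\}.$$
Its volume is $3\pi/4=\frac9{1024}|\mathcal B|$. The gradient arcs of length $\ell$ from $X$ fill a compact subset of $\{|x|\le\sqrt5\}$ on which $\nabla H\ne0$. If $\nabla F$ is sufficiently close to $\nabla H$ near this subset, continuous dependence keeps the corresponding arcs of $F$ in $\{|x|<5/2\}$. It remains to construct such an $F$.

By Runge's theorem, a holomorphic function on a simply connected planar domain is a locally uniform limit of polynomials. Hence $H$ can be approximated, with its gradient, by a harmonic polynomial in $(x_1,x_2)$. Expansion in spherical harmonics represents this polynomial, inside the sphere $|x|=3$, as the Newtonian potential of a continuous density on the sphere. Adding a large constant makes the density positive and does not change the gradient inside. A fine Riemann sum for the resulting potential is the required $F$. ∎

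*Proof of Lemma 2.* By (7),
$$\Delta F=\sum_j\alpha_j(r_j)\Phi_j(r_j)r_j^{-n}\ge\mu_0,\qquad |\nabla F|\le\sum_j|f_j'(r_j)|\le\frac{2R}{\alpha_-}\Delta F.$$
Let $\sigma$ be the area of the unit sphere, so that $\mu_0|\mathcal B|=\sigma\Phi/C_0$.

The $j$th term of $\Delta F$ is $-r_j^{1-n}\Phi_j'(r_j)>0$. Its integral over $\{s\le r_j\le2R\}$ is at most $\sigma\Phi_j(s)$. Summing over $j$ and using (7) gives (12).

For (13), formula (7) gives
$$\Big(|V|-\frac{ks}{\alpha_-}\Big)_+\Delta F\le k\sum_j|f_j'(r_j)|\Big(1-\frac s{r_j}\Big)_+.$$
Integrate each term in polar coordinates about its own source. The total is at most
$$k\sigma\Phi\int_s^\infty\Big(\frac{2R}\rho\Big)^{\alpha_+}\Big(1-\frac s\rho\Big)d\rho=\frac{k\sigma\Phi\,s}{\alpha_+(\alpha_+-1)}\Big(\frac{2R}s\Big)^{\alpha_+}.$$
Dividing by $\sigma\Phi/C_0$ and substituting $k=\alpha_+\lambda$ gives (13). ∎

*Proof of Proposition 2.* With $w_j=\Phi_j(r_j)r_j^{-n}$,
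$$V(x)=k\,\frac{\sum_jw_j(x_j^*-x)}{\sum_j\alpha_j(r_j)w_j}.$$
This vector points strictly inward on $\partial\mathcal B$. Near $x_j^*$ we have $w_j\ge\Phi_j(2R)r_j^{-n}$, while the other weights stay bounded. Thus $|V|=O(r_j)$, and no source is reached in finite time. Lemma 1 therefore applies with $U=\mathcal B\setminus\{x_1^*,\dots,x_N^*\}$ and gives
$$\mathbf E\,h(\bar x(t))\le\frac{e^{-\alpha_+\lambda t}}{\mu_0|\mathcal B|}\int_{\mathcal U}h\,\Delta F\,dx.$$

The choice $h=\mathbf 1_{\{\varrho\ge s\}}$ and (12) prove (14) for $s\le2R$. For larger $s$ the event is empty. The choice $h=(|V|-ks/\alpha_-)_+$, with $s=2Re^{-\lambda t}$, and (13) give
$$\mathbf E\,|\dot{\bar x}(t)|\le\frac{ks}{\alpha_-}+\frac{C_0\lambda s}{\alpha_+-1}=2RC_1\lambda e^{-\lambda t}.$$
Integration in time shows that almost every trajectory has finite length, hence a limit, and proves (15). By (14), $\varrho(\bar x(t))\to0$ in probability, so this limit is a source for almost every $x_0$. ∎
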